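# DEMAND CENSORING IS STATISTICALLY FREE BUT COMPUTATIONALLY COSTLY IN INVENTORY CONTROL WITH LEARNED FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider perishable inventory control in which the mean demand is linear in a $d$-dimensional context and the noise distribution varies with a hidden linear feature. The optimal safety stock is an unknown nondecreasing function of that feature. In online newsvendor problems with continuous demand, observing sales instead of demand has repeatedly been found not to change the minimax regret rate. We show that this conclusion fails for efficient policies. With unlimited computation, the minimax regret in our model is $\widetilde\Theta(d+T^{1/3})$, with or without censoring. In polynomial time, it is governed by the number $N$ of uncensored observations. We give an algorithm with regret $\widetilde O(T\sqrt{d/N})$, and prove a lower bound that matches it up to $T^{o(1)}$ under the subexponential hardness of learning parity with noise. The optimal polynomial-time regret is therefore $\sqrt{dT}$ when demand is observed and $d^{1/3}T^{2/3}$ when only sales are observed. It is nearly linear when sales are also subject to a shelf capacity, even one that never binds for the optimal order. An efficient policy must deliberately overstock to collect data that are statistically unnecessary.

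## 1 INTRODUCTION

A seller of perishable goods usually orders a demand forecast plus a safety stock. The forecast follows the mean of demand, and the safety stock follows its uncertainty. Both depend on context. The recent paper *Perishable Online Inventory Control with Context-Aware Demand Distributions* (cited below as POIC) models this by $D_t=f_*(\boldsymbol x_t)+\epsilon_t$, where the law of the mean-zero noise depends on a low-dimensional feature $\boldsymbol z_t$ of the context $\boldsymbol x_t$.

That analysis gives the decision-maker (DM) two things a seller rarely has: the feature, or an increasingly accurate estimate of it, and the full demand, including lost sales. One would expect the second to be dispensable. The gradient of the newsvendor loss depends only on whether a stockout occurred, so gradient methods lose nothing to censoring.

To see why the two issues interact, take the heteroskedastic model of Breusch & Pagan (1979). There the noise scale is an unknown function of an unknown index $\boldsymbol\beta^\top\boldsymbol x$. If this function is monotone, the optimal order is
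$$\boldsymbol\theta_*^\top\boldsymbol x+q(\boldsymbol\beta^\top\boldsymbol x)$$
with $q$ monotone. Least squares finds the first term. Once it is subtracted, monotonicity makes the second term tractable. The sum, however, need not be monotone in any direction. Separating its two terms requires the mean, which depends on the upper tail of demand, and sales hide that tail.

We show that this obstacle is real and determine its price. For one hidden feature, the minimax regret is as follows.

| | Demand observed | Sales observed | Sales observed, shelf capped |
|---|---|---|---|
| All policies | $d+T^{1/3}$ | $d+T^{1/3}$ | $d+T^{1/3}$ |
| Polynomial time | $\sqrt{dT}$ | $d^{1/3}T^{2/3}$ | $T$ |

The first row is unconditional and tight up to a logarithm. The lower bounds in the second row assume that learning parity with noise (LPN) is subexponentially hard. They are tight up to a factor $T^\varepsilon$, for every $\varepsilon>0$ and all $T^\varepsilon\le d\le T$. The paper makes three contributions.

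- We prove that a polynomial-time policy with $N$ uncensored observations has worst-case regret $T^{1-o(1)}\sqrt{d/N}$, despite having censored data from every other period (Theorem 4). Without the time limit, stockout indicators alone attain the optimal rate (Theorem 3).
- We give an efficient algorithm that attains this trade-off while learning the feature (Theorem 1). It allows adversarial contexts and, through oracles, nonlinear means and features.
- We identify where the phenomenon stops. If the noise also has median zero, the $\sqrt{dT}$ rate is attainable from sales exactly when the shortage cost is at least the holding cost. With two hidden features, efficient regret is nearly linear even without censoring (Theorem 2 and Corollary 5).

### 1.1 LITERATURE REVIEW

Huh & Rusmevichientong (2009) showed that gradient descent learns the newsvendor solution from sales. Besbes & Muharremoglu (2013) found that censoring preserves the regret order for continuous demand and costs a logarithmic factor for discrete demand. Lugosi et al. (2024) reached a similar conclusion for adversarial demand. With contexts, Ding et al. (2024) treat a linear mean with context-independent noise, and Han et al. (2026) treat nonparametric pricing and ordering. Kumar & Mouchtaki (2026) and Qin et al. (2026) quantify what offline censored data fail to reveal. The obstacles in these works are informational. To our knowledge, no computational cost of demand censoring has been established before.

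POIC obtains regret $\widetilde O(\sqrt{dT}+T^{(p+1)/(p+2)})$ with $p$ supplied features, i.i.d. contexts and uncensored demand. We drop these three requirements and add regularity conditions on the safety stock, so its rates and ours concern different classes.

Our algorithm draws on the learning of monotone single-index models (Kalai & Sastry, 2009; Kakade et al., 2011) and its connection to calibration (Gollakota et al., 2023). Combining threshold tests, an online learner and randomization between adjacent predictions is due to Okoroafor et al. (2025). We adapt it to quantiles with an estimated offset. Paying for occasional full observations is the label-efficient method of Cesa-Bianchi et al. (2005).

Our lower bound also has precursors. Diakonikolas et al. (2023) use rare halfspaces with little low-degree Fourier mass to prove statistical-query lower bounds, and our bound for observed demand is an analogue of theirs. One-hot encodings of secrets appear in Daniely & Vardi (2021). Song et al. (2021) show that non-monotone links can be cryptographically hard. Rare or weak signals that reveal a key underlie earlier sample–time trade-offs (Servedio, 2000; Shalev-Shwartz et al., 2012). Golowich et al. (2024) use LPN to separate reinforcement learning from regression. The new step here is that the signal which restores monotonicity can be placed entirely in the censored tail, at the size that matches the algorithm's error.

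**Notations** Let $[n]=\{1,\dots,n\}$ and $\|\boldsymbol x\|_{\boldsymbol A}^2=\boldsymbol x^\top\boldsymbol A\boldsymbol x$. The $\sigma$-field $\mathcal F_t$ contains the past and $\boldsymbol x_t$, and $\mathbb E_t$ conditions on it. Constants may depend on the fixed parameters $\rho,\bar c,L,\lambda,p$ introduced below, and $\widetilde O$ also hides logarithms. Throughout, $d\le T$.

## 2 PROBLEM SETUP

In period $t\in[T]$, the DM sees $\boldsymbol x_t\in\mathbb R^d$, which may depend on the past, and orders $c_t\in[0,1]$. Demand $D_t=f_*(\boldsymbol x_t)+\epsilon_t\in[0,1]$ is then drawn, and leftover stock perishes. Given $\mathcal F_t$ and the DM's current choices, $\epsilon_t$ has mean zero and CDF $Q(\cdot\,;\boldsymbol z_t)$, where $\boldsymbol z_t=\varphi_*(\boldsymbol x_t)\in[0,1]^p$. The DM knows none of $f_*,\varphi_*,Q$ and never observes $\boldsymbol z_t$.

Scale the holding and shortage costs so that $h+b=1$, and put $\rho=b\in(0,1)$. The loss and its derivative are
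$$\ell_t(c)=h\,\mathbb E_t(c-D_t)^++b\,\mathbb E_t(D_t-c)^+,\qquad \ell_t'(c)=F_t(c)-\rho,\tag{1}$$
where $F_t(y)=Q(y-f_*(\boldsymbol x_t);\boldsymbol z_t)$. Fix constants $L\ge3$ and $\lambda\in(0,1/2]$. The first assumption is that of POIC.

**Assumption 1** (Lipschitz CDF). *The map $Q$ has Lipschitz constant $L$ in each of its two arguments.*

**Assumption 2** (Monotone safety stock). *Some $L$-Lipschitz, coordinatewise nondecreasing $q:[0,1]^p\to[-1,1]$ satisfies $Q(q(\boldsymbol z);\boldsymbol z)=\rho$.*

Thus $c_t^*=f_*(\boldsymbol x_t)+q(\boldsymbol z_t)$ is optimal, and the regret of a policy $\pi$ is
$$\mathsf{Reg}(\pi)=\mathbb E\sum_{t=1}^T\big[\ell_t(c_t)-\ell_t(c_t^*)\big].$$

**Assumption 3** (Margin). *For all $c\in[0,1]$, $|F_t(c)-\rho|\ge\lambda|c-c_t^*|$.*

The efficient algorithm does not need Assumption 3, while the lower bounds hold despite it. We also suppose that $c_t^*\le\bar c$ for a known $\bar c>\rho$, and write $\mathrm{clip}$ for projection onto $[0,\bar c]$. The upper bounds allow the trivial choice $\bar c=1$. The lower bounds hold for every fixed $\bar c\in(\rho,1)$.

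**Linear class** The class $\mathcal P_p$ consists of the instances satisfying these conditions with
$$f_*(\boldsymbol x)=\boldsymbol\theta_*^\top\boldsymbol x,\qquad \varphi_*(\boldsymbol x)=(\boldsymbol\beta_j^\top\boldsymbol x)_{j\le p},\qquad \|\boldsymbol x_t\|_2\le1,\qquad \|\boldsymbol\theta_*\|_2,\|\boldsymbol\beta_j\|_2\le\sqrt d.$$

**Feedback** We compare four models.

- *Full:* the DM sees $D_t$.
- *Sales:* the DM sees $\min\{D_t,c_t\}$.
- *Capped sales:* as for sales, but orders must satisfy $c_t\le\bar c$.
- *Budgeted:* the DM sees $\min\{D_t,\bar c\}$. When ordering, it may declare the period *revealing*, in which case it sees $D_t$.

The budgeted model simulates the other three. For sales feedback, one declares a period revealing whenever $c_t>\bar c$.

**Efficiency** A policy is *efficient* if it is a randomized algorithm with running time $\mathrm{poly}(d,T)$ that reads real inputs bit by bit. Contexts and known constants are rationals of polynomial length.

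## 3 AN EFFICIENT ALGORITHM WITH MATCHING UPPER BOUND

Until Section 3.6 we take $p=1$. The algorithm estimates the mean from uncensored periods, and learns the feature and the safety stock from stockout indicators. It works with the inverse of $q$, because the optimality condition $q^{-1}(s)=z$ is linear in the pair $(q^{-1},z)$.

### 3.1 MEAN AND FEATURE ORACLES

**Assumption 4** (Oracles).

*(a) A mean oracle outputs $\widehat f_t\in[0,1]$ from $\boldsymbol x_t$ and the pairs $(\boldsymbol x_\tau,D_\tau)$ passed to it earlier. Put $\xi_t=|\widehat f_t-f_*(\boldsymbol x_t)|$. If the indicator $I_t$ of passing period $t$ is chosen before $D_t$ is drawn, then $\mathbb E\sum_tI_t\xi_t^2\le\alpha$.*

*(b) A feature oracle sees $\boldsymbol x_t$, outputs $\widehat z_t\in[0,1]$, and then receives $g_t\in[-1,1]$. For every such sequence, $\sum_tg_t(\widehat z_t-z_t)\le R$.*

Part (b) is an ordinary regret bound for linear losses. It does not require $\widehat z_t$ to approach $z_t$. Two standard lemmas, proved in Appendix B, supply what we need. The first is a projected online Newton step (Luo et al., 2016).

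**Lemma 3.1.** *For $\eta\in(0,1]$, an efficient algorithm outputs $\widehat y_t\in[0,1]$ after seeing $\boldsymbol x_t$ and before seeing $g_t\in[-1,1]$, with the following guarantee. Whenever $\|\boldsymbol x_t\|_2\le1$, $\|\boldsymbol\beta\|_2\le\sqrt d$ and $y_t=\boldsymbol\beta^\top\boldsymbol x_t\in[0,1]$ for all $t$,*
$$2\sum_tg_t(\widehat y_t-y_t)\le\eta\sum_t(\widehat y_t-y_t)^2+1+\frac d\eta\log(1+T).$$

On $\mathcal P_1$, taking $\eta\asymp\sqrt{d/T}$ gives a feature oracle with $R=\widetilde O(\sqrt{dT})$. For the mean, run a second copy with $\eta=1$ and gradient $\widehat f_t-D_t$, updating it only when $I_t=1$. Since $\mathbb E_t[(\widehat f_t-D_t)(\widehat f_t-f_*(\boldsymbol x_t))]=\xi_t^2$, this gives $\alpha=\widetilde O(d)$.

**Lemma 3.2** (Cesa-Bianchi et al., 2007). *Let $\mathcal E$ be finite, $0<\eta\le1/2$ and $|r_t(j)|\le1$. Start with $P_1$ uniform on $\mathcal E$, and set $P_{t+1}(j)\propto P_t(j)(1+\eta r_t(j))$. Then, for every $j\in\mathcal E$,*
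$$\sum_tr_t(j)-\sum_t\langle P_t,r_t\rangle\le\frac{\log|\mathcal E|}\eta+\eta\sum_tr_t(j)^2.$$

### 3.2 ALGORITHM

The algorithm keeps a distribution $P_t$ over candidate safety stocks. The estimated feature determines which quantile of $P_t$ is used.

---

**Algorithm 1:** Inventory control with a learned feature

**Input:** Measurement rate $\omega\in(0,1]$ and the two oracles.

**Initialize:** Set $s_i=-2+4i/T$ for $0\le i\le T$ and $\eta=1/\lceil2\sqrt T\rceil$. Let $P_1$ be uniform on $[T]$.

**For** $t=1,\dots,T$:

1. Observe $\boldsymbol x_t$ and obtain $\widehat f_t,\widehat z_t$. Put $\widehat u_t=(1+\widehat z_t)/3$ and $\Phi_t(i)=\sum_{j\le i}P_t(j)$.
2. Find $i$ with $\Phi_t(i-1)<\widehat u_t\le\Phi_t(i)$. Draw $i_t\in\{i-1,i\}$ so that $\mathbb E_t\Phi_t(i_t)=\widehat u_t$.
3. Set the target $\widetilde c_t=\mathrm{clip}(\widehat f_t+s_{i_t})$. Independently draw $I_t\sim\mathrm{Bern}(\omega)$.
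4. If $I_t=0$, order $\widetilde c_t$. If $I_t=1$, measure $D_t$ and pass it to the mean oracle. To measure under sales feedback, order $1$. Under full or budgeted feedback, order $\widetilde c_t$ and reveal the demand.
5. Pass $g_t=\mathbb 1[D_t<\widetilde c_t]-\rho$ to the feature oracle.
6. Update $P_t$ as in Lemma 3.2, with $r_t(j)=g_t\mathbb 1[j\le i_t]$.

---

The indicator in step 5 is observable in every case.

### 3.3 INVERTING THE SAFETY STOCK WITH FORECAST ERRORS

The next lemma bounds the regret by a quantity that the two online learners control. Write $u_t=(1+z_t)/3$ and $\bar F_t=F_t\circ\mathrm{clip}$.

**Lemma 3.3.** *There is a nondecreasing $\Phi:[-2,2]\to[0,1]$, depending only on $q$, with $\Phi(-2)=0$ and $\Phi(2)=1$, such that for all $t$ and $s\in[-2,2]$,*
$$\ell_t(\mathrm{clip}(\widehat f_t+s))-\ell_t(c_t^*)\le3L\big(\bar F_t(\widehat f_t+s)-\rho\big)\big(\Phi(s)-u_t\big)+(1+3L^2)\xi_t.$$

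*Proof.* Define $\widetilde q(u)=q(3u-1)$ on $[1/3,2/3]$. Extend it linearly on both sides so that $\widetilde q(0)=-2$ and $\widetilde q(1)=2$. It is nondecreasing and $3L$-Lipschitz. Let $\Phi(s)=\min\{u:\widetilde q(u)\ge s\}$. This function has the stated endpoint values and satisfies $\widetilde q(\Phi(s))=s$. Hence
$$s-q(z_t)=\vartheta\,(\Phi(s)-u_t)\quad\text{for some }\vartheta\in[0,3L].\tag{2}$$

Put $y=f_*(\boldsymbol x_t)+s$ and $\Gamma=\bar F_t(y)-\rho$. The function $\bar F_t$ is nondecreasing and equals $\rho$ at $c_t^*$. So $\Gamma(s-q(z_t))\ge0$, and $\Gamma=0$ if $s=q(z_t)$. By convexity, $c_t^*\in[0,\bar c]$ and (2),
$$\ell_t(\mathrm{clip}(y))-\ell_t(c_t^*)\le\Gamma(\mathrm{clip}(y)-c_t^*)\le\Gamma(s-q(z_t))\le3L\,\Gamma(\Phi(s)-u_t).$$
Replacing $y$ by $\widehat f_t+s$ changes the left side by at most $\xi_t$, and changes $\Gamma$ by at most $L\xi_t$. $\square$

### 3.4 REGRET UPPER BOUND ANALYSIS

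**Theorem 1.** *Under Assumptions 1, 2 and 4, the targets of Algorithm 1 satisfy*
$$\mathbb E\sum_t\big[\ell_t(\widetilde c_t)-\ell_t(c_t^*)\big]=O\big(\sqrt{\alpha T/\omega}+R+\sqrt T\log T\big).$$
*On $\mathcal P_1$ the algorithm is efficient, and suitable choices of $\omega$ give regret*

- *$\widetilde O(T\sqrt{d/N})$ under budgeted feedback with $N\le T$ revealing periods in expectation;*
- *$\widetilde O(\sqrt{dT})$ under full feedback;*
- *$\widetilde O(d^{1/3}T^{2/3})$ under sales feedback.*

*Proof.* The increments $\Phi(s_j)-\Phi(s_{j-1})$ form a probability vector on $[T]$. Averaging Lemma 3.2 over this vector gives
$$\sum_tg_t\Phi(s_{i_t})\le\sum_tg_t\Phi_t(i_t)+O(\sqrt T\log T).$$
The feature oracle gives $\sum_tg_t(\widehat u_t-u_t)\le R/3$. Adding the two inequalities,
$$\sum_tg_t\big(\Phi(s_{i_t})-u_t\big)\le\sum_tg_t\big(\Phi_t(i_t)-\widehat u_t\big)+R/3+O(\sqrt T\log T).\tag{3}$$

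Given $\mathcal F_t$ and $i_t$, the mean of $g_t$ is $\bar F_t(\widehat f_t+s_{i_t})-\rho$. It differs by at most $4L/T$ between the two possible values of $i_t$. The factor $\Phi_t(i_t)-\widehat u_t$ has conditional mean zero and absolute value at most one. Each summand on the right of (3) therefore has expectation at most $4L/T$.

Take expectations in (3) and apply Lemma 3.3 with $s=s_{i_t}$:
$$\mathbb E\sum_t\big[\ell_t(\widetilde c_t)-\ell_t(c_t^*)\big]=O\Big(\mathbb E\sum_t\xi_t+R+\sqrt T\log T\Big).\tag{4}$$
Since $I_t$ is independent of $\mathcal F_t$, we have $\omega\,\mathbb E\sum_t\xi_t^2\le\alpha$. Cauchy–Schwarz gives $\mathbb E\sum_t\xi_t\le\sqrt{\alpha T/\omega}$, which proves the first claim.

For budgeted feedback take $\omega=N/T$, and for full feedback take $\omega=1$. Under sales feedback, measuring adds at most $\omega T$ to the regret, and we take $\omega\asymp(d/T)^{1/3}$. $\square$

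### 3.5 AVOIDING EXPLORATION UNDER BENIGN NOISE

Overstocking serves only to locate the center of the noise. It becomes unnecessary when the center can be read from the lower part of the distribution. This can happen with symmetric noise.

**Assumption 5** (Zero median). *We have $F_t(f_*(\boldsymbol x_t))=1/2$, and $|F_t(y)-1/2|\ge\lambda|y-f_*(\boldsymbol x_t)|$ for all $y\in[0,1]$.*

**Theorem 2.** *If $b\ge h$, an efficient policy with sales feedback has regret $\widetilde O(\sqrt{dT})$ on all instances of $\mathcal P_1$ that satisfy Assumption 5.*

*Proof.* Run Algorithm 1 without measuring, and order $c_t=\max\{\widetilde c_t,\widehat f_t\}$. Sales then determine both $g_t$ and $g_t'=\mathbb 1[D_t<\widehat f_t]-1/2$. Generate $\widehat f_t$ by Lemma 3.1 with gradients $g_t'$ and $\eta=\lambda$. Assumption 5 gives $\mathbb E_t[g_t'(\widehat f_t-f_*(\boldsymbol x_t))]\ge\lambda\xi_t^2$, so $\mathbb E\sum_t\xi_t^2=\widetilde O(d)$. By (4), the targets have regret $\widetilde O(\sqrt{dT})$.

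It remains to consider periods with $c_t=\widehat f_t>\widetilde c_t$. If $\widehat f_t\le c_t^*$, then $\ell_t(c_t)\le\ell_t(\widetilde c_t)$. Otherwise, $\rho\ge1/2$ gives $f_*(\boldsymbol x_t)\le c_t^*<\widehat f_t$, and the period's regret is at most $\xi_t$. $\square$

Corollary 5 shows that the condition $b\ge h$ is necessary.

### 3.6 REMOVING THE COMPUTATIONAL CONSTRAINT

**Theorem 3** (Censoring is statistically free). *Fix $p$ and let $p<d\le T$. One policy, which uses only stockout indicators and never orders above $\bar c$, has regret $O(d\log T+T^{p/(p+2)})$ on $\mathcal P_p$. Every policy has worst-case regret $\Omega(d+T^{p/(p+2)})$ on $\mathcal P_p$, even under full feedback.*

*Proof of the upper bound.* Let $\iota=T^{-1/(p+2)}$. Take $\iota$-nets for $\boldsymbol\theta_*$ and each $\boldsymbol\beta_j$. Also take a sup-norm $\iota$-net of the $L$-Lipschitz functions $[0,1]^p\to[-1,1]$, which can be chosen with logarithmic size $O(\iota^{-p})$.

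Each combination defines an ordering rule $C_j$, with features projected onto $[0,1]^p$ and orders onto $[0,\bar c]$. The resulting family $\mathcal E$ has $\log|\mathcal E|=O(d\log T+\iota^{-p})$. Some member $j^*$ satisfies $|C_{j^*}(\boldsymbol x_t)-c_t^*|=O(\iota)$ for all $t$.

Order $c_t=\sum_jP_t(j)C_j(\boldsymbol x_t)$. Update as in Lemma 3.2, with $\eta=\lambda/8$ and
$$r_t(j)=(\mathbb 1[D_t<c_t]-\rho)\,(c_t-C_j(\boldsymbol x_t)).$$
Then $\langle P_t,r_t\rangle=0$. With $v_t=|c_t-c_t^*|$, Assumptions 1 and 3 give
$$\mathbb E_tr_t(j^*)\ge\lambda v_t^2-O(\iota v_t)\ge\tfrac\lambda2v_t^2-O(\iota^2),\qquad r_t(j^*)^2\le2v_t^2+O(\iota^2).$$
The lemma yields $\mathbb E\sum_tv_t^2=O(\log|\mathcal E|+T\iota^2)$. By (1), the regret in period $t$ is at most $Lv_t^2/2$. $\square$

The lower bound is proved in Appendix A.6.

## 4 MINIMAX REGRET LOWER BOUND FOR EFFICIENT POLICIES

The policy of Theorem 3 maintains exponentially many weights. We now show that efficient policies cannot improve the exponents in Theorem 1.

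An LPN sample with secret $\boldsymbol s\in\mathbb F_2^n$ and bias $\kappa$ is a pair $(\boldsymbol v,Y)$. Here $\boldsymbol v$ is uniform in $\mathbb F_2^n$, and $Y\in\{\pm1\}$ satisfies $\mathbb E[Y\mid\boldsymbol v]=\kappa(-1)^{\langle\boldsymbol v,\boldsymbol s\rangle}$. In a *null* sample, $Y$ is an independent uniform sign.

**Assumption 6** (Subexponential LPN). *There is a constant $\kappa\in(0,1)$ such that the following holds for every $C$ and all large $n$. No randomized circuit of size $2^{C\sqrt n}$ distinguishes independent LPN samples with a common uniform secret from null samples with advantage greater than $2^{-C\sqrt n}$.*

This is the $2^{\omega(\sqrt n)}$-hardness of constant-noise LPN used in cryptography (Yu & Zhang, 2016). The best known attacks take time $2^{\Theta(n/\log n)}$ (Blum et al., 2003).

**Theorem 4** (Lower bound). *Suppose Assumption 6 holds. Fix $\bar c\in(\rho,1)$, $\varepsilon\in(0,1)$ and a polynomial bound on running time. For all large $T$ and all $T^\varepsilon\le d\le N\le T$, there is a prior on $\mathcal P_1$ with the following property. Every policy with budgeted feedback, that running time, and at most $N$ revealing periods in expectation satisfies*
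$$\mathsf{Reg}(\pi)\ge T^{1-\varepsilon}\sqrt{d/N}.$$
*Both expectations include the prior. The contexts are i.i.d., all demand densities lie in $[1/2,3/2]$, and the DM may be told $Q$ and the context distribution.*

The quantity $\sqrt{d/N}$ is the per-period regret of the full-feedback problem with horizon $N$. In the worst case, the remaining $T-N$ censored observations therefore do not improve the rate of an efficient DM.

**Corollary 5.** *Suppose Assumption 6 holds, and fix $\bar c\in(\rho,1)$ and $\varepsilon\in(0,1)$. For every efficient policy, all large $T$ and all $T^\varepsilon\le d\le T$, the worst-case regret is at least*

*(a) $T^{-\varepsilon}\sqrt{dT}$ on $\mathcal P_1$ under full feedback;*

*(b) $T^{-\varepsilon}d^{1/3}T^{2/3}$ on $\mathcal P_1$ under sales feedback, which remains true under Assumption 5 if $b<h$;*

*(c) $T^{1-\varepsilon}$ on $\mathcal P_1$ under capped sales;*

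*(d) $T^{1-\varepsilon}$ on $\mathcal P_p$ under full feedback, for $p\ge2$.*

The proofs are in Appendix A, and the idea is as follows. We raise the optimal order on the fraction $\mu$ of contexts where the hidden feature is largest. Small oscillations on the other contexts, of size about $\mu$, make the data computationally indistinguishable from context-free demand.

These oscillations break the monotonicity of the safety stock. We repair it by tilting the *mean* downward with slope about $\mu$. The tilt is made entirely above $\bar c$, so it changes neither the optimal order nor any censored observation. Exploiting it takes about $d/\mu^2$ revealing periods. A policy with fewer pays regret about $\mu T$.

## A PROOFS FOR THE LOWER BOUNDS

### A.1 MOVING THE QUANTILE AND THE MEAN SEPARATELY

Choose a rational $w>0$ with $[\rho-3w,\rho+3w]\subset(0,\bar c)$. Fix continuous piecewise linear functions $\psi,\chi$ with rational data such that:

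- $\psi$ is supported on $[\rho-3w,\rho+3w]$, equals $1$ on $[\rho-w,\rho+w]$, and has integral $0$;
- $\chi$ is supported on $[\bar c,1]$ and has integral $1$.

Let the integer $G\ge1$ bound the absolute values of both functions and of their slopes. Put $a_0=\min\{w,1/(10G)\}$. For $|a|,|e|\le a_0$, define
$$F_{a,e}(y)=y-a\psi(y)+e\chi(y),\qquad y\in[0,1].$$

**Lemma A.1.**

*(i) $F_{a,e}$ is a CDF with density in $[1/2,3/2]$, mean $1/2-e$ and $\rho$-quantile $\rho+a$. An order at distance $v$ from this quantile has regret at least $v^2/4$.*

*(ii) The law of $\min\{D,\bar c\}$ does not depend on $e$. Moreover,*
$$\mathrm{KL}(F_{a,e}\|F_{a',e'})\le2G^2(|a-a'|+|e-e'|)^2.$$

*(iii) Let $a,e:[0,1]^p\to[-a_0,a_0]$ be $a_0$-Lipschitz, with $a+e$ coordinatewise nondecreasing. Then the demand laws $F_{a(\boldsymbol z),e(\boldsymbol z)}$ satisfy Assumptions 1–3, and their optimal orders are at most $\bar c-2w$.*

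*Proof.* The density is $1-a\psi'+e\chi'$, and the mean is $\int_0^1(1-F_{a,e})$. On $[\rho-w,\rho+w]$ the CDF equals $y-a$. Integrating (1) gives the regret bound, proving (i).

The function $\chi$ vanishes on $[0,\bar c]$. For densities $f_1,f_2$, we have $\mathrm{KL}\le\int(f_1-f_2)^2/f_2$. These facts give (ii).

For (iii), the noise CDF is $Q(u;\boldsymbol z)=F_{a(\boldsymbol z),e(\boldsymbol z)}(u+1/2-e(\boldsymbol z))$. Its Lipschitz constants are at most $3/2$ in $u$ and $3a_0/2+2Ga_0\le1$ in $\boldsymbol z$. The safety stock is $q=\rho-1/2+a+e$, which is nondecreasing and $1$-Lipschitz. The density bound gives Assumption 3, and $\rho+a\le\rho+w\le\bar c-2w$. $\square$

### A.2 THE HARD INSTANCES

**Parameters** Let $H$ be the binary entropy in bits. Choose $\gamma\in(0,1/4)$ with $2\gamma+2H(\gamma)\le\varepsilon/2$. Set
$$K=\left\lceil\frac{\log_2(T^{2\gamma}\sqrt{N/d})}{1-H(\gamma)}\right\rceil,\qquad k=\lceil\gamma K\rceil,\qquad r=\lfloor\gamma\log_2T\rfloor,\qquad n=kr,$$
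$$m=\left\lfloor\frac d{K2^{r+1}}\right\rfloor,\qquad\mu=2^{-K},\qquad\tau=2^{-K}\sum_{j<k}\binom Kj.$$

Then $2\gamma\log_2T\le K\le2\log_2T+1$, so $n=\Theta(\log^2T)$ uniformly in $d$ and $N$. For large $T$, we have $K\le2^r$ and $m\ge dT^{-2\gamma}$. The entropy bound for binomial sums gives
$$\tau\le2^{-K(1-H(\gamma))}\le T^{-2\gamma}\sqrt{d/N}.$$
Using also $1/(1-H(\gamma))\le1+2H(\gamma)$ and $T^{2\gamma}\sqrt{N/d}\le T$, we obtain for large $T$
$$\tau\le\frac18,\qquad\frac{\tau^2N}m\le1,\qquad\mu\ge\frac12T^{-\varepsilon/2}\sqrt{d/N}\ge\frac1{2T}.\tag{5}$$

**Contexts** Form $m$ blocks of coordinates, each indexed by $[K]\times\mathbb F_2^r\times\{\pm1\}$. Unused coordinates are zero. To draw a context, choose a uniform block and independent uniform pairs $(\boldsymbol v_j,\sigma_j)\in\mathbb F_2^r\times\{\pm1\}$ for $j\in[K]$. Put $1/K$ in each coordinate $(j,\boldsymbol v_j,\sigma_j)$ of that block, and zero elsewhere. Thus $\boldsymbol 1^\top\boldsymbol x=1$ and $\|\boldsymbol x\|_2\le1$.

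**The feature** Identify $\mathbb F_2^r$ with the field $\mathbb F_{2^r}$, and $\mathbb F_2^n$ with the polynomials of degree less than $k$ over it. Let $M_1,\dots,M_K:\mathbb F_2^n\to\mathbb F_2^r$ be the evaluations at $K$ distinct points, as in a Reed–Solomon code. Any $k$ evaluations determine the polynomial. Taking transposes over $\mathbb F_2$,
$$(\boldsymbol v_j)_{j\in S}\longmapsto\sum_{j\in S}M_j^\top\boldsymbol v_j\quad\text{is onto }\mathbb F_2^n\text{ whenever }|S|\ge k.\tag{6}$$

Give each block an independent uniform secret $\boldsymbol s\in\mathbb F_2^n$. Set coordinate $(j,\boldsymbol v,\sigma)$ of $\boldsymbol\beta$ in that block to $\frac12\big(1+\sigma(-1)^{\langle\boldsymbol v,M_j\boldsymbol s\rangle}\big)$. The feature of a context is then
$$z=\boldsymbol\beta^\top\boldsymbol x=\frac1K\#\{j:\zeta_j=1\},\qquad\text{where }\zeta_j=\sigma_j(-1)^{\langle\boldsymbol v_j,M_j\boldsymbol s\rangle}.$$
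For every secret, the $\zeta_j$ are independent uniform signs. In particular, $\mathbb P(z=1)=\mu$.

Define
$$W=2^{-K}\sum_{S\subseteq[K]:\,|S|\ge k}\ \prod_{j\in S}\zeta_j.$$
This is symmetric in the signs, so it is a function $W(z)$, and $|W|\le1$. Summing over all $S$ would give $\mathbb 1[z=1]$, and the omitted terms have total weight $\tau$. Hence
$$W(1)=1-\tau,\qquad|W(j/K)|\le\tau\quad\text{for }0\le j<K.\tag{7}$$
Interpolate $W$ linearly on $[0,1]$. Its slopes lie in $[-2K\tau,K]$.

**Demand** Put $\delta=a_0/(2K)$. Given the feature $z$, demand has CDF $F_{a(z),e(z)}$ with
$$a(z)=\delta W(z),\qquad e(z)=a_0\tau z.\tag{8}$$
We call $e$ the *tilt*. The slopes of $a$ lie in $[-a_0\tau,a_0/2]$, so $a+e$ is nondecreasing and Lemma A.1(iii) applies. The mean is linear, with $\boldsymbol\theta_*=\frac12\boldsymbol 1-a_0\tau\boldsymbol\beta$. Both $\boldsymbol\theta_*$ and $\boldsymbol\beta$ have entries in $[0,1]$. The random secrets therefore define a prior on $\mathcal P_1$, under which $Q$ and the context law are fixed.

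### A.3 HARDNESS WITHOUT THE TILT

**Lemma A.2.** *Fix a block. A randomized $\mathrm{poly}(T)$-time map sends an LPN sample with secret $\boldsymbol s$ to a pair $(\boldsymbol x,Y')$ with $\boldsymbol x$ a uniform context of that block and $Y'\in\{\pm1\}$. If $z$ is computed with secret $\boldsymbol s$, then $\mathbb E[Y'\mid\boldsymbol x]=\kappa W(z)$. The same map sends a null sample to a uniform context and an independent uniform sign.*

*Proof.* Given $(\boldsymbol v,Y)$, draw a uniform subset $S\subseteq[K]$. If $|S|<k$, output a uniform context and an independent uniform sign.

Otherwise, use linear algebra and (6) to draw $(\boldsymbol v_j)_{j\in S}$ uniformly subject to $\sum_{j\in S}M_j^\top\boldsymbol v_j=\boldsymbol v$. Draw the other $\boldsymbol v_j$ and all $\sigma_j$ uniformly. Output the resulting context and $Y'=Y\prod_{j\in S}\sigma_j$.

The vector $\boldsymbol v$ is uniform, and all fibers of (6) have equal size. So the context is uniform given $S$, and hence independent of $S$. For an LPN sample and $|S|\ge k$,
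$$\mathbb E[Y'\mid\boldsymbol x,S]=\kappa(-1)^{\langle\sum_{j\in S}M_j^\top\boldsymbol v_j,\,\boldsymbol s\rangle}\prod_{j\in S}\sigma_j=\kappa\prod_{j\in S}\zeta_j.$$
Averaging over $S$ gives $\kappa W(z)$. For a null sample, $Y'$ is uniform and independent of the context. $\square$

Fix an efficient policy, and include its random seed in its history. Let $U_t(\boldsymbol x)\in\{0,1\}$ indicate that, after the first $t-1$ periods, it would order more than $\rho+\delta/2$ on context $\boldsymbol x$. For a fresh uniform context $\boldsymbol x$ of block $i$, define
$$\mathrm{err}_{t,i}=\mathbb P_{\boldsymbol x}\big(U_t(\boldsymbol x)\ne\mathbb 1[z=1]\big),\qquad\mathcal B_i=\{\mathrm{err}_{t,i}\ge\mu/2\text{ for all }t\in[T]\}.$$
The event $\mathcal B_i$ is determined by the secrets and the history.

**Lemma A.3.** *Suppose the tilt is set to zero in block $i$, and possibly in a fixed set of other blocks. For large $T$, the event $\mathcal B_i$ has probability at least $3/4$, however many periods are revealing.*

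*Proof.* Fix $t$ and put $C_t=\mathbb E_{\boldsymbol x}[U_t(\boldsymbol x)W(z)]$. If $\mathrm{err}_{t,i}<\mu/2$, then $\mathbb P_{\boldsymbol x}(U_t=1,z=1)\ge\mu/2$ and $\mathbb P_{\boldsymbol x}(U_t=1)\le3\mu/2$. By (7),
$$\mathrm{err}_{t,i}<\mu/2\quad\Longrightarrow\quad C_t\ge\frac\mu2-\frac{3\mu\tau}2\ge\frac\mu4.\tag{9}$$

We build an LPN distinguisher. It draws the secrets of the other blocks itself and simulates $t-1$ periods of the policy. Whenever block $i$ is selected, it obtains a fresh pair $(\boldsymbol x,Y')$ from Lemma A.2 and draws demand from $F_{\delta Y'/\kappa,\,0}$. This is a valid CDF for large $T$, since $\delta\to0$.

For LPN input, averaging over $Y'$ gives exactly $F_{\delta W(z),0}$, because $F_{a,0}$ is affine in $a$. The secrets and the simulated history thus have the joint law in the statement.

The distinguisher then takes two more pairs $(\boldsymbol x^1,Y^1)$ and $(\boldsymbol x^2,Y^2)$ from Lemma A.2. It evaluates $U_t$ on both contexts from the same saved state, and accepts with probability
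$$\tfrac12\big(1+Y^1U_t(\boldsymbol x^1)\,Y^2U_t(\boldsymbol x^2)\big).$$
For null input, the acceptance probability is $1/2$. For LPN input, the two pairs are independent given the secrets and the history, so it is $1/2+\kappa^2\mathbb E[C_t^2]/2$.

The policy reads polynomially many bits of each observation. These can be sampled in polynomial time with total variation error at most $2^{-T}$ over the whole simulation. The distinguisher is therefore a circuit of size $\mathrm{poly}(T)=2^{O(\sqrt n)}$. By Assumption 6, its advantage is at most $T^{-5}$ for large $T$. By (9), Markov's inequality and (5),
$$\mathbb P(\mathrm{err}_{t,i}<\mu/2)\le\frac{32\,(T^{-5}+2^{-T})}{\kappa^2\mu^2}=O(T^{-3}).$$
A union bound over $t$ finishes the proof. $\square$

### A.4 PROOF OF THEOREM 4

Let $\mathbb P$ be the joint law of the secrets and the history under (8). Let $\mathbb P_i$ be the same law with the tilt removed in block $i$ only. Let $N_i$ count the revealing periods whose context lies in block $i$. Since $\sum_i\mathbb E_{\mathbb P}N_i\le N$, at least $m/2$ blocks satisfy $\mathbb E_{\mathbb P}N_i\le2N/m$. Fix such a block.

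Condition on the secrets, the past and the current context. The policy makes the same choices under both laws. By Lemma A.1(ii), its observation also has the same law, unless the period is revealing and lies in block $i$. In that case, the conditional divergence is at most $2G^2a_0^2\tau^2\le\tau^2/50$. The chain rule and (5) give
$$\mathrm{KL}(\mathbb P\|\mathbb P_i)\le\frac{\tau^2}{50}\,\mathbb E_{\mathbb P}N_i\le\frac1{25}.$$
By Pinsker's inequality, the total variation distance is below $1/4$. Lemma A.3 then gives $\mathbb P(\mathcal B_i)\ge1/2$.

By (7), the optimal order is $\rho+\delta(1-\tau)$ when $z=1$, and at most $\rho+\delta\tau$ otherwise. Whenever $U_t(\boldsymbol x_t)\ne\mathbb 1[z_t=1]$, the order is thus at least $\delta/4$ from optimal, at a cost of at least $\delta^2/64$.

Each context is independent of the past and falls in block $i$ with probability $1/m$. The regret incurred in that block is therefore at least
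$$\frac{\delta^2}{64m}\sum_t\mathbb E_{\mathbb P}[\mathrm{err}_{t,i}]\ge\frac{T\mu\delta^2}{256m}.$$
Sum over the chosen blocks, and use (5) and $\delta=\Theta(1/\log T)$. For large $T$,
$$\mathsf{Reg}(\pi)\ge\frac{T\mu\delta^2}{512}\ge T^{1-\varepsilon}\sqrt{d/N}.\qquad\square$$

### A.5 PROOF OF COROLLARY 5

For (a), apply Theorem 4 with $N=T$. For (c), no period is revealing, so apply it with $N=d$.

For (b), take $N=d^{1/3}T^{2/3}$ and declare a period revealing exactly when $c_t>\bar c$. By Lemma A.1, each such period costs at least $w^2$. If their expected number exceeds $N$, the regret is at least $w^2N$. Otherwise, Theorem 4 gives regret at least $T^{1-\varepsilon}\sqrt{d/N}=T^{-\varepsilon}N$.

Now suppose $b<h$, so $\rho<1/2$. Lower $\bar c$ if necessary to make $\bar c<1/2$, which only shrinks the class. Take $w<1/2-\bar c$, and require in addition that $\chi=1$ on $[1/2-w,1/2+w]$. Then $F_{a,e}(1/2-e)=1/2$, so the median equals the mean. Assumption 5 holds, and the argument is unchanged.

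For (d), use the parameters for $N=d$. Take $\boldsymbol\beta_1=\boldsymbol\beta$, $\boldsymbol\beta_2=\boldsymbol 1-\boldsymbol\beta$, and any further $\boldsymbol\beta_j$ equal to zero. Replace (8) by
$$a(\boldsymbol z)=\delta W(z_1)+a_0\tau(z_1+z_2-1),\qquad e=0.$$
Lemma A.1(iii) applies, and $\boldsymbol\theta_*=\frac12\boldsymbol 1$. Every realized context has $z_1+z_2=1$, so demand follows the untilted law in every block. Lemma A.3 gives $\mathbb P(\mathcal B_i)\ge3/4$ for all $i$, even under full feedback. The regret calculation in Appendix A.4 then gives $T^{1-\varepsilon}$. $\square$

### A.6 PROOF OF THE LOWER BOUND IN THEOREM 3

We use the laws $F_{a(\boldsymbol z),0}$, which have mean $1/2$. Contexts are uniform on $J$ points $\boldsymbol x^j$, and instances are indexed by $\boldsymbol\sigma\in\{\pm1\}^J$. In both families below, flipping $\sigma_j$ changes the demand law only at $\boldsymbol x^j$, where it moves the optimal order by $2\Delta$.

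*First family.* Let $J=d$, and let $\boldsymbol x^j$ be the standard basis vectors. Set
$$\boldsymbol\theta_*=\tfrac12\boldsymbol 1,\qquad\boldsymbol\beta_1=\tfrac12\big(\boldsymbol 1+\sqrt{d/T}\,\boldsymbol\sigma\big),\qquad a(\boldsymbol z)=a_0z_1,$$
with all other features zero. Here $\Delta=\frac{a_0}2\sqrt{d/T}$.

*Second family.* Let $l=\lceil T^{1/(p+2)}\rceil$. Partition $[0,1]^p$ into $J=l^p$ equal cubes with centers $\boldsymbol z^j$. Put $\boldsymbol x^j=(1,\boldsymbol z^j,0,\dots,0)/\sqrt{p+1}$, so that the mean and the features $\boldsymbol z^j$ are admissible linear functions. Set
$$a(\boldsymbol z)=\frac{a_0}{2p}\Big(\sum_{i=1}^pz_i+\sum_{j=1}^J\sigma_j\Big(\frac1{2l}-\|\boldsymbol z-\boldsymbol z^j\|_\infty\Big)^+\Big).$$
The sum of bumps is $1$-Lipschitz in the sup norm, so $a$ is coordinatewise nondecreasing. Here $\Delta=a_0/(4pl)$.

Both families lie in $\mathcal P_p$ by Lemma A.1, and both satisfy $4\Delta^2T/J\le a_0^2$. For sign vectors differing only at $j$, the full-feedback histories therefore have divergence at most $(T/J)\cdot2G^2(2\Delta)^2\le1/50$. Their total variation distance is at most $1/10$.

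Averaged over these two instances, the order placed at $\boldsymbol x^j$ in any given period is at least $\Delta$ from optimal with probability at least $0.45$. Averaging over $\boldsymbol\sigma$ and $j$ gives regret $\Omega(T\Delta^2)$. This is $\Omega(d)$ for the first family and $\Omega(T^{p/(p+2)})$ for the second. $\square$

## B PROOFS FOR THE ONLINE LEARNING LEMMAS

*Proof of Lemma 3.1.* Let $\boldsymbol A_0=\boldsymbol I/d$, $\boldsymbol A_t=\boldsymbol A_{t-1}+\eta\boldsymbol x_t\boldsymbol x_t^\top$ and $\widetilde{\boldsymbol w}_1=\boldsymbol 0$. Let $\boldsymbol w_t$ be the projection of $\widetilde{\boldsymbol w}_t$ onto the slab $\{\boldsymbol w:0\le\boldsymbol w^\top\boldsymbol x_t\le1\}$ in the norm $\|\cdot\|_{\boldsymbol A_{t-1}}$. Output $\widehat y_t=\boldsymbol w_t^\top\boldsymbol x_t$, and set $\widetilde{\boldsymbol w}_{t+1}=\boldsymbol w_t-g_t\boldsymbol A_t^{-1}\boldsymbol x_t$.

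The slab contains $\boldsymbol\beta$, so the projection does not increase the distance to $\boldsymbol\beta$. Expanding the square gives
$$\|\widetilde{\boldsymbol w}_{t+1}-\boldsymbol\beta\|_{\boldsymbol A_t}^2\le\|\widetilde{\boldsymbol w}_t-\boldsymbol\beta\|_{\boldsymbol A_{t-1}}^2+\eta(\widehat y_t-y_t)^2-2g_t(\widehat y_t-y_t)+\|\boldsymbol x_t\|_{\boldsymbol A_t^{-1}}^2.$$
Sum over $t$. The claim follows from $\|\boldsymbol\beta\|_{\boldsymbol A_0}^2\le1$ and
$$\eta\sum_t\|\boldsymbol x_t\|_{\boldsymbol A_t^{-1}}^2=\sum_t\Big(1-\frac{\det\boldsymbol A_{t-1}}{\det\boldsymbol A_t}\Big)\le\log\frac{\det\boldsymbol A_T}{\det\boldsymbol A_0}\le d\log(1+T).\qquad\square$$

*Proof of Lemma 3.2.* The logarithm of the total unnormalized weight starts at $\log|\mathcal E|$. In period $t$, it increases by $\log(1+\eta\langle P_t,r_t\rangle)\le\eta\langle P_t,r_t\rangle$. At the end it is at least $\sum_t\log(1+\eta r_t(j))$. Apply $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. $\square$

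**Running time** Round $D_t$ to a multiple of $1/T$ before passing it to the mean oracle, which adds at most $2$ to $\alpha$. With rational step sizes, each oracle update is then a piecewise affine map with rational coefficients of polynomial length. Each weight update multiplies by one of three fixed rationals. All numbers in Algorithm 1 therefore have polynomial length, and its random choices can be sampled with exponentially small error. The algorithm is efficient in the same model as the lower bound.
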